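# SHARP LOCAL INEQUALITIES FOR MULTIVARIATE EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum of the $d$-variate empirical process over the subrectangles of a rectangle $R$ of probability $p$ is studied for an arbitrary underlying distribution. For $p<\frac12$ each tail of this supremum satisfies Bennett's bound for the single rectangle $R$, with variance $p(1-p)$, up to the factor $2\{(2-2p)/(1-2p)\}^{2d}$. With variance $p$ the factor $2\cdot4^d$ serves for all $p$. In neither case can the exponential growth in $d$ be lowered. For $p\le\frac12-\delta$, and levels corresponding to an attainable relative frequency in $(0,\frac12]$, the tail is within a factor $C(\delta)^d$ of the binomial tail itself. In that range the worst ratio of the two tails is determined asymptotically. An integral test is given as an application.

*AMS subject classifications:* Primary 60E15; Secondary 60F10, 60F15, 62G30.

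*Key words and phrases:* exponential inequalities, best constants, stochastic comparison, upper classes.

## 1. INTRODUCTION AND BASIC INEQUALITY

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with an *arbitrary* distribution $F$. A rectangle is a product of $d$ intervals $(x_j,y_j]$, which may be unbounded. For Borel sets $B$ put

$$N\{B\}=\#\{i\le n:X_i\in B\},\qquad D\{B\}=N\{B\}-nF\{B\},\qquad U_n\{B\}=n^{-1/2}D\{B\}.$$

We fix a rectangle $R$ with $p=F\{R\}>0$ and consider

$$P^\pm(\lambda)=P\big(\sup\nolimits_{S\subset R}\pm U_n\{S\}\ge\lambda\big),\qquad\lambda>0,$$

where $S$ runs through rectangles. Statements containing $\pm$ hold for either sign. Write $\varphi(y)=e^y-1-y$ and $\psi(y)=2y^{-2}\int_0^y\log(1+z)\,dz$, so that

$$\sup_{\eta>0}\,\{\eta x-\tau\varphi(\eta)\}=\frac{x^2}{2\tau}\,\psi\Big(\frac x\tau\Big),\qquad x,\tau>0.\tag{1.1}$$

For continuous $F$ with uniform marginals, $p\le\frac12$ and $\lambda>(8p)^{1/2}$, the basic inequality of Ruymgaart & Wellner (1984, Theorem 1.1) reads

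$$P\big(\sup\nolimits_{S\subset R}|U_n\{S\}|\ge\lambda\big)\le2^{2d+4}\exp\Big(-\frac{\lambda^2}{32p}\,\psi\Big(\frac{\lambda}{4pn^{1/2}}\Big)\Big).\tag{1.2}$$

Einmahl (1987, Inequality 2.5) improved the right side to

$$C(d,\varepsilon)\exp\Big(-\frac{(1-\varepsilon)\lambda^2}{2p}\,\psi\Big(\frac{\lambda}{pn^{1/2}}\Big)\Big),\qquad0<\varepsilon<1;\tag{1.3}$$

see Segers (2012, Appendix) for its validity under any distribution on the unit cube. The general inequalities of Talagrand (1994) and Bousquet (2002) reach the correct leading exponent, at the price of a factor that grows with $\lambda$. For half-lines in $\mathbb R$ the local problem is treated by Reeve (2024). For the global problem see Kiefer (1961) and Adler & Brown (1986), and for tail asymptotics of particular fields see Hogan & Siegmund (1986).

Theorem 1.1 below removes $\varepsilon$ from (1.3), replaces $p$ by the true variance $p(1-p)$ when $p<\frac12$, and has explicit constants. In Section 2 the exponential is replaced by the binomial probability $P(\pm U_n\{R\}\ge\lambda)$, at the same level up to rounding to the lattice, for $p$ bounded away from $\frac12$ from below and deviating frequencies in $(0,\frac12]$. There we also find the asymptotically best constant and a least favorable distribution, and we show that the growth in $d$ in Theorem 1.1 is optimal. Section 3 contains applications.

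Instead of symmetrizing, we compare the process with one in which the $2d$ faces of a rectangle act on disjoint sets of observations. The comparison principle, Lemma 1.1, is known: it is the closure of orthant orders under convolution (Müller & Stoyan (2002)); see Samorodnitsky & Taqqu (1993) for infinitely divisible vectors. A Gaussian comparison in a similar spirit was used by Adler & Brown (1986) for quadrants in the plane. Poissonization and the description of rectangles by $2d$ monotone parameters are taken from Ruymgaart & Wellner (1984).

**LEMMA 1.1.** *Let $(B_t)$ and $(B'_t)$ be finite families of measurable sets, with the same index set, in spaces with finite measures $\mu$ and $\mu'$. Suppose that for every non-empty set $E$ of indices*

$$\mu\{\cup_EB_t\}\le\mu'\{\cup_EB'_t\},\qquad\mu\{\cap_EB_t\}\ge\mu'\{\cap_EB'_t\}.\tag{1.4}$$

*Let $N,N'$ be the counting measures of either i.i.d. samples of equal size from probability measures $\mu,\mu'$, or Poisson processes with intensities $\mu,\mu'$. Then for all $\theta\ne0$ and real $c_t$, the variable $\max_t(\theta N\{B_t\}+c_t)$ is stochastically at most $\max_t(\theta N'\{B'_t\}+c_t)$.*

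**PROOF.** For samples, replace the indicator vectors $\xi=(1_{B_t}(X_i))_t$ one at a time by their primed counterparts. Given the other summands, the event that the maximum exceeds $y$ is certain, impossible, or of the following form for some non-empty $E$. If $\theta>0$ it is $\{\xi_t=1\text{ for some }t\in E\}$, and if $\theta<0$ it is $\{\xi_t=0\text{ for some }t\in E\}$. By (1.4) the replacement does not decrease its probability.

For Poisson processes, equalize the total masses by adding an atom outside all the sets, and condition on the total number of points. Q.E.D.

Let $k=2d$ and $T=\mathbb Q^d\times\mathbb Q^d$. For $t=(x,y)\in T$ put

$$A_{2j-1}(t)=R\cap\{z:z_j\le x_j\},\qquad A_{2j}(t)=R\cap\{z:z_j>y_j\},$$

$$V_t=A_1(t)\cup\dots\cup A_k(t),\qquad S_t=R\setminus V_t .$$

Every subrectangle of $R$ is a pointwise limit of rectangles $S_t$, so our suprema may be taken over $T$. For each $j$ the sets $A_j(t)$ are totally ordered by inclusion. Define

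$$v_j(t)=F\{A_j(t)\setminus\cup_{i<j}A_i(t)\},\qquad|v(t)|=\textstyle\sum_jv_j(t)=F\{V_t\}=p-F\{S_t\}.$$

**LEMMA 1.2.** *For every finite non-empty $E\subset T$,*

$$F\{\cup_EV_t\}\le\sum_j\max_Ev_j(t),\qquad F\{\cap_EV_t\}\ge\sum_j\min_Ev_j(t).\tag{1.5}$$

**PROOF.** Let $A_j^+=A_j(t_j)$ be the largest of the sets $A_j(t)$, $t\in E$. Then $\cup_EV_t$ is the disjoint union of the sets $A_j^+\setminus\cup_{i<j}A_i^+$. The $j$-th of these is contained in $A_j(t_j)\setminus\cup_{i<j}A_i(t_j)$, which has mass $v_j(t_j)$.

If $A_j^-=A_j(t_j')$ is the smallest of the sets $A_j(t)$, $t\in E$, then $\cap_EV_t$ contains the disjoint sets $A_j^-\setminus\cup_{i<j}A_i^-$. The $j$-th of these has mass at least $v_j(t'_j)$. Q.E.D.

Let $\Pi$ be a Poisson process of rate $a$ on $[0,\infty)$. We shall use the Pollaczek–Khinchine formula (Asmussen (2003, Chapter VIII)). For $w>a$ it states that $\sup_v(\Pi(v)-wv)$ is distributed as a sum of $I$ independent Uniform $(0,1)$ variables, where $I$ is independent of them and $P(I=i)=(1-a/w)(a/w)^i$, $i\ge0$.

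**LEMMA 1.3.** *Let $\theta\ne0$, $\beta>0$ and $Y(v)=-\theta\Pi(v)+\{a(1-e^{-\theta})-\beta\}v$. Then $Ee^{Y(v)}=e^{-\beta v}$ and*

$$E\sup_{v\ge0}e^{Y(v)}\ \begin{cases}\le1+ae^{-\theta}\varphi(\theta)/\beta,&\theta>0,\\=1+a\varphi(|\theta|)/\beta,&\theta<0.\end{cases}\tag{1.6}$$

**PROOF.** The first assertion is immediate. Let $\theta>0$ and $g(y)=(1-e^{-y})/y$. For $r>1$ the process $e^{rY}$ is a supermartingale provided $a\theta\{g(\theta)-g(r\theta)\}\le\beta$. Since $g$ is convex and $g'(\theta)=-e^{-\theta}\varphi(\theta)/\theta^2$, this holds for $r=1+\beta/(ae^{-\theta}\varphi(\theta))$. Hence $P(\sup Y>y)\le e^{-ry}$ and $E\sup e^Y\le1+1/(r-1)$.

If $\theta=-\eta<0$, then $Y(v)=\eta(\Pi(v)-wv)$ with $w\eta=a(e^\eta-1)+\beta$, so that $w>a$. The Pollaczek–Khinchine formula gives

$$E\sup e^Y=\frac{(w-a)\eta}{w\eta-a(e^\eta-1)}=\frac{a\varphi(\eta)+\beta}{\beta}.\qquad\text{Q.E.D.}$$

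For $\theta\ne0$ and $s\in[0,1]$ let $m(s)=1+s(e^\theta-1)$ and $\Lambda(s)=\log m(s)-\theta s$. Put

$$c(\theta)=\varphi(\theta)\quad(\theta>0),\qquad c(\theta)=\varphi(|\theta|)\,e^\theta/m(p)\quad(\theta<0).$$

Note that $\Lambda$ is concave and that $c(\theta)\le\varphi(|\theta|)$.

**LEMMA 1.4.** *For all $\theta\ne0$ and $\beta>0$,*

$$E\sup_{S\subset R}\exp\big(\theta D\{S\}-n\Lambda(F\{S\})-n\beta(p-F\{S\})\big)\le2\Big(1+\frac{c(\theta)}\beta\Big)^k.\tag{1.7}$$

**PROOF.** By monotone convergence it suffices to consider finitely many $S_t$. Let $b_0=1$ if $\theta>0$ and $b_0=1/m(p)$ if $\theta<0$. Then $b_0m(s)\ge1$ for $0\le s\le p$. Let $\nu$ be a Poisson $(nb_0)$ variable independent of the $X_i$, let $\tilde N$ count $X_1,\dots,X_\nu$, and put

$$L\{S\}=\exp\big(\theta\tilde N\{S\}-nb_0(e^\theta-1)F\{S\}\big).$$

With $s=F\{S\}$ we have

$$\begin{aligned}E\big(L\{S\}1_{\{\nu\ge n\}}\mid X_1,\dots,X_n\big)&=e^{\theta N\{S\}}e^{-nb_0m(s)}\sum_{i\ge n}\frac{(nb_0)^i}{i!}\,m(s)^{i-n}\\&=e^{\theta D\{S\}-n\Lambda(s)}\,P\big(\text{Poisson}(nb_0m(s))\ge n\big).\end{aligned}$$

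The last probability is at least $\frac12$, because $n$ is a median of the Poisson $(n)$ law. Hence the left side of (1.7) is at most $2E\max_tL\{S_t\}e^{-n\beta|v(t)|}$.

Now use $L\{R\}$ as a density. Under the new law $\tilde N$ is a Poisson process with intensity $na_0F$ on $R$, where $a_0=b_0e^\theta$. Dividing $L\{S_t\}$ by $L\{R\}$ turns the last expectation into

$$E^*\max_t\exp\big(-\theta\tilde N\{V_t\}+n\{a_0(1-e^{-\theta})-\beta\}|v(t)|\big).$$

Take $k$ disjoint copies of $[0,p]$, each carrying $na_0$ times Lebesgue measure. Let $V'_t$ consist of the segment $[0,v_j(t)]$ of the $j$-th copy, $j=1,\dots,k$. By Lemma 1.2 the families $(V_t)$ and $(V'_t)$ satisfy (1.4). By Lemma 1.1 the expectation is therefore at most

$$E\max_t\prod_{j=1}^ke^{Y_j(nv_j(t))}\le\big(E\sup_ve^{Y(v)}\big)^k,$$

where the $Y_j$ are independent copies of the process $Y$ of Lemma 1.3 with rate $a_0$. Application of (1.6) completes the proof. Q.E.D.

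**THEOREM 1.1: *basic inequality.*** *Let $0\le u<\frac12$ and $\sigma^2=p(1-p)+(p-u)^2$. For every $F$, $R$, $n$ and $\lambda>0$,*

$$P^\pm(\lambda)\le2\Big(\frac{2-2u}{1-2u}\Big)^{2d}\exp\Big(-\frac{\lambda^2}{2\sigma^2}\,\psi\Big(\frac{\lambda}{\sigma^2n^{1/2}}\Big)\Big).\tag{1.8}$$

*In particular, for all $p$,*

$$P^\pm(\lambda)\le2\cdot4^d\exp\Big(-\frac{\lambda^2}{2p}\,\psi\Big(\frac{\lambda}{pn^{1/2}}\Big)\Big),\tag{1.9}$$

*and for $p<\frac12$,*

$$P^\pm(\lambda)\le2\Big(\frac{2-2p}{1-2p}\Big)^{2d}\exp\Big(-\frac{\lambda^2}{2p(1-p)}\,\psi\Big(\frac{\lambda}{p(1-p)n^{1/2}}\Big)\Big).\tag{1.10}$$

**PROOF.** Let $\eta>0$, $\theta=\pm\eta$ and $\beta=(1-2u)\varphi(\eta)$. Then $1+c(\theta)/\beta\le(2-2u)/(1-2u)$. As in Bennett (1962), the inequality $e^y\le1+y+y^2\varphi(\eta)/\eta^2$ for $y\le\eta$ yields $\Lambda(s)\le s(1-s)\varphi(\eta)$. Since

$$s(1-s)+(1-2u)(p-s)=\sigma^2-(s-u)^2,$$

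we have $\Lambda(s)+\beta(p-s)\le\sigma^2\varphi(\eta)$. Lemma 1.4 now gives

$$E\exp\big(\eta\sup\nolimits_{S\subset R}\pm D\{S\}\big)\le2\Big(\frac{2-2u}{1-2u}\Big)^{2d}e^{n\sigma^2\varphi(\eta)}.\tag{1.11}$$

Markov's inequality and (1.1) yield (1.8). The choices $u=0$ and $u=p$ give (1.9) and (1.10). Q.E.D.

**REMARK 1.1: *quadrants.*** Only the total ordering of each family $A_j(t)$ has been used. For the quadrants $R\cap(-\infty,y]$ there are $d$ such families, and the power $2d$ in (1.8) may be replaced by $d$.

**REMARK 1.2: *comparison with earlier bounds.*** The right side of (1.2) is four times the two-sided version of (1.9), evaluated at $\lambda/4$. The value $\varepsilon=0$ in (1.3), with a constant of order $e^{2d}$, can also be extracted from the martingale inequality of Cairoli (1970) applied to the Poisson process. That argument gives neither the variance in (1.10) nor the optimal constants. For $p\ge\frac12$ we make no claim that (1.8) is sharp.

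## 2. LOCAL BEHAVIOR: EXACT TAILS AND BEST CONSTANTS

Fix $\delta\in(0,\frac12)$ and a sign. The level $\lambda$ corresponds to the relative frequency $q=p\pm\lambda n^{-1/2}$. Until the end of the proof of Theorem 2.2 we assume

$$0<p\le\tfrac12-\delta,\qquad0<q\le\tfrac12 .\tag{2.1}$$

The letters $C,C'$ denote generic positive constants depending only on $\delta$. Put

$$x=\lambda n^{1/2},\quad a=\frac qp,\quad b=\frac{1-q}{1-p},\quad\theta=\log\frac ab,\quad\eta=|\theta|,$$

$$H=q\log a+(1-q)\log b,\qquad\gamma=a-b-\theta,\qquad\zeta=\frac{(nq)^{1/2}|q-p|}{\max(p,q)}.$$

For this $\theta$ we have $m(p)=1/b$, $\Lambda'(p)=\gamma$ and $\eta x-n\Lambda(p)=nH$.

We need three elementary estimates:

$$\zeta\le(1-e^{-\eta})(nq)^{1/2}\le2\zeta,\qquad np\gamma\ge\tfrac12\delta\zeta^2,\qquad c(\theta)\le C\gamma.\tag{2.2}$$

Let $\ell=|\log a|$. From $\theta=\int_p^q\{s(1-s)\}^{-1}ds$ and (2.1) we see that $\ell\le\eta\le\min(2\ell,\ell+\log2)$. Since $1-e^{-\ell}=|q-p|/\max(p,q)$, the first estimate follows. Next,

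$$\gamma=\int_p^q\frac{(s-p)(1-p-s)}{p(1-p)s(1-s)}\,ds\ge\delta\int_p^q\frac{s-p}{ps}\,ds=\delta\varphi(\log a)\ge\frac{\delta(q-p)^2}{2p\max(p,q)},\tag{2.3}$$

which gives the second. Finally $\varphi(\eta)\le C\varphi(\ell)$, and for $\theta<0$ we have $a\varphi(\ell)=\int_0^\ell ye^{-y}dy\le\varphi(-\ell)$. Thus $c(\theta)\le C\varphi(\log a)$ for both signs, and (2.3) gives the third.

Rectangles with appreciably less mass than $R$ are handled by Lemma 1.4. For $s\le p-\Delta$, concavity gives $\Lambda(s)+\frac12\gamma(p-s)\le\Lambda(p)-\frac12\gamma\Delta$. Taking $\beta=\gamma/2$ in (1.7) and using (2.2), we obtain for $\Delta\ge0$

$$P\Big(\sup_{t:F\{S_t\}\le p-\Delta}\pm D\{S_t\}\ge x\Big)\le C^k\exp\Big(-nH-\frac{\delta\zeta^2\Delta}{4p}\Big).\tag{2.4}$$

For the remaining rectangles there is an extremal distribution. Given $0<\Delta<p/k$, the *cross* $F_\Delta$ places mass

- $p-k\Delta$ on the core $(1,2]^d$;
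- $\Delta$ on each of the $k$ unit cubes (the arms) that share a face with the core;
- $1-p$ on $(3,4]^d$,

uniformly on each cube. Then $R_0=(0,3]^d$ has mass $p$. For $v\in[0,\Delta]^k$, let $S(v)$ be obtained from $R_0$ by moving its $j$-th face inward until mass $v_j$ is cut off the $j$-th arm, $j=1,\dots,k$. A coordinatewise increasing transformation gives $F_\Delta$ uniform marginals, so this example also belongs to the setting of (1.2).

Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes of rate $a$, and put

$$M_j=\sup_{v\ge0}\pm(v-\Pi_j(v)),\qquad M=\sum_jM_j,\qquad J=\sum_j\Pi_j(n\Delta).$$

Let $M_\Delta$ be defined like $M$, with the suprema restricted to $v\le n\Delta$. Since $a(1-e^{-\theta})-\gamma=\theta$, Lemma 1.3 with $\beta=\gamma$ shows that

$$K:=Ee^{\eta M_1}\le1+c(\theta)/\gamma\le C,\tag{2.5}$$

with equality in the first step for the minus sign. Finally, let $f(i;\tau)$ be the Poisson $(\tau)$ probability of $i$, which is zero for $i<0$.

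**LEMMA 2.1.** *Let $nq$ be an integer and let $Q$ be the probability, under $F_\Delta$, that $\sup_v\pm D\{S(v)\}\ge x$. For every $F$ and $R$ with $F\{R\}=p$,*

$$P\Big(\sup_{t:F\{S_t\}\ge p-\Delta}\pm D\{S_t\}\ge x\Big)\le Q.\tag{2.6}$$

*Moreover,*

$$Q=e^{-nH}\,E\sum_{i\ge-\lfloor M_\Delta\rfloor}e^{-\eta i}\,\frac{f(nq\pm i-J;\,nq-EJ)\,f(n-nq\mp i;\,n-nq)}{f(n;n)},\tag{2.7}$$

*where $EJ=nqk\Delta/p$. With $J=M_\Delta=0$ the right side of (2.7) equals $P(\pm U_n\{R\}\ge\lambda)$.*

**PROOF.** If $F\{S_t\}\ge p-\Delta$, then $v(t)\in[0,\Delta]^k$ and $F_\Delta\{S(v(t))\}=F\{S_t\}$. For a finite set $E$ of such $t$, the union and intersection of the $S(v(t))$ have $F_\Delta$-masses $p-\sum_j\min_Ev_j(t)$ and $p-\sum_j\max_Ev_j(t)$. Taking complements in (1.5), we see that $(S_t)$ and $(S(v(t)))$ satisfy (1.4). Apply Lemma 1.1 at a level $x'<x$, let the finite set increase, and let $x'\uparrow x$. This proves (2.6).

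For (2.7) we tilt as in Bahadur & Ranga Rao (1960), multiplying $F_\Delta$ by $a$ on $R_0$ and by $b$ elsewhere. On the event $N\{R_0\}=nq\pm i$, the density of the original sample with respect to the tilted one is $e^{-nH-\eta i}$.

The tilted sample is a Poisson process conditioned to have $n$ points. Before conditioning, the arms carry the $\Pi_j$. The core and the complement of $R_0$ carry further independent Poisson counts with means $nq-EJ$ and $n-nq$. On the event just mentioned $\sup_v\pm D\{S(v)\}=x+i+M_\Delta$, and summation over $i$ gives (2.7). The same computation without arms gives the last assertion. Q.E.D.

**THEOREM 2.1: *a Lévy-type inequality.*** *There is a constant $C$, depending only on $\delta$, with the following property. Under (2.1), for every $d$, $F$, $R$ and $n$,*

$$P^\pm(\lambda)\le C^d\,P\big(\pm U_n\{R\}>\lambda-n^{-1/2}\big).\tag{2.8}$$

*If in addition $nq$ is an integer, then*

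$$P(\pm U_n\{R\}\ge\lambda)\le P^\pm(\lambda)\le C^d\,P(\pm U_n\{R\}\ge\lambda).\tag{2.9}$$

**PROOF.** First let $nq$ be an integer. By Stirling's formula, $f(i;\tau)\le\tau^{-1/2}$ always, and $f(\tau+i;\tau)\ge C'\tau^{-1/2}$ for integers $\tau\ge1$ and $|i|\le\frac12\tau^{1/2}$. The last part of Lemma 2.1 and (2.2) give

$$P(\pm U_n\{R\}\ge\lambda)\ge\frac{C'e^{-nH}}{(nq)^{1/2}}\sum_{0\le i\le(nq)^{1/2}/2}e^{-\eta i}\ge C'e^{-nH}\min(1,\zeta^{-1}).$$

If $\zeta\le1$, (2.9) follows from (2.4) with $\Delta=0$. If $\zeta>1$, take $\Delta=p/(2k)$, so that $EJ=nq/2$. The right side of (2.4) is then at most $C^ke^{-nH}/\zeta$. By (2.7), (2.5) and (2.2),

$$Q\le\frac{Ce^{-nH}K^k}{(1-e^{-\eta})(nq)^{1/2}}\le\frac{C^ke^{-nH}}\zeta .$$

Together with (2.6) this proves (2.9).

For (2.8), round $nq$ to an integer $nq'$, downward for the plus sign and upward for the minus sign. If $q'$ lies strictly on the same side of $p$ as $q$, apply (2.9) with $q'$. Otherwise the probability on the right in (2.8) is at least $\frac12$, because a Binomial $(n,p)$ median lies between $\lfloor np\rfloor$ and $\lceil np\rceil$. Q.E.D.

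**THEOREM 2.2: *the best constant.*** *Fix $d$ and $\delta$. Let $n,p,q$ vary subject to (2.1), with $nq$ an integer and $\zeta\to\infty$. Then*

$$\sup_{F,R:\,F\{R\}=p}\ \frac{P^\pm(\lambda)}{P(\pm U_n\{R\}\ge\lambda)}\sim\Gamma:=E\,e^{\eta\lfloor M\rfloor},\tag{2.10}$$

*and the supremum is asymptotically attained by the cross with $\Delta=p/\zeta$. If also $q/p\to1$, then*

$$\Gamma\sim\Big(\frac{2-2p}{1-2p}\Big)^{2d}.\tag{2.11}$$

**PROOF.** Take $\Delta=p/\zeta$. We have $nq\ge\zeta^2\to\infty$, $EJ=knq/\zeta$ and $1\le\Gamma\le K^k\le C^k$. Put

$$B=\frac{e^{-nH}}{(1-e^{-\eta})\{2\pi nq(1-q)\}^{1/2}}.$$

As $\tau\to\infty$, both $\max_if(i;\tau)$ and, when $i-\tau=o(\tau^{1/2})$, $f(i;\tau)$ are asymptotic to $(2\pi\tau)^{-1/2}$. Bounding the Poisson probabilities in (2.7) by their maxima gives $Q\le(1+o(1))B\Gamma$.

For a lower bound, restrict (2.7) to $i\le\zeta^{1/2}/\eta$ and to the event

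$$G=\{|J-EJ|\le\zeta^{-1/4}(nq)^{1/2},\ \eta M_\Delta\le\zeta^{1/2}\}.$$

By (2.2), $1/\eta\le(nq)^{1/2}/\zeta$. Hence all remaining arguments of $f$ are uniformly within $o((nq)^{1/2})$ of the corresponding means, and

$$Q\ge(1+o(1))\,B\,E\big(e^{\eta\lfloor M_\Delta\rfloor}1_G\big).\tag{2.12}$$

The same two estimates with $J=M_\Delta=0$ show that $P(\pm U_n\{R\}\ge\lambda)\sim B$. The right side of (2.4) is $C^ke^{-nH-\delta\zeta/4}=o(B)$. With (2.6) this proves the upper bound in (2.10).

For the lower bound we may assume, by passing to subsequences, that $a$ converges in $[0,\infty]$. For the plus sign, optional stopping shows that $M_1$ is exponentially distributed, with rate the positive root $\rho$ of $\rho=a(1-e^{-\rho})$. Thus

$$K=\frac\rho{\rho-\eta}\quad(\text{plus sign}),\qquad K=1+\frac{a\varphi(\eta)}\gamma\quad(\text{minus sign}).\tag{2.13}$$

If $a\to\infty$, then $\rho\sim a$ and $\eta\le\log(2a)$. If $a\to0$, then $a\varphi(\eta)\le b\le2$ and $\gamma\to\infty$. In both cases $K\to1$ and hence $\Gamma\to1$. The lower bound is then trivial, since the ratio in (2.10) is at least $1$.

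Suppose now that the limit of $a$ is positive and finite. Then $\theta$ is bounded, and $\gamma\ge c_1\theta^2$ for some $c_1>0$ by (2.3). For $1<r\le2$,

$$a(1-e^{-r\theta})-r\theta=r\gamma-a\{\varphi(-r\theta)-r\varphi(-\theta)\}=r\gamma-O\big((r-1)\theta^2\big).$$

For a fixed $r$ close enough to $1$ this is at least $\frac12c_1\theta^2$. Lemma 1.3, applied with $r\theta$ in place of $\theta$ and this quantity as $\beta$, shows that $Ee^{r\eta M}$ stays bounded. So $e^{\eta M}$ is uniformly integrable.

The inequalities of Chebyshev and Markov give $P(G)\to1$. With $Y$ as in Lemma 1.3 for $\beta=\gamma$, independence of increments gives

$$P(M_\Delta\ne M)\le k\,E\sup_{v\ge n\Delta}e^{Y(v)}=kKe^{-n\gamma\Delta}\le kKe^{-\delta\zeta/2}\to0 .$$

Hence the expectation in (2.12) equals $\Gamma-o(1)$, and (2.10) follows.

Finally let $a\to1$. Then $\eta\to0$, so that $\Gamma\sim K^k$. Moreover $\theta\sim(a-1)/(1-p)$, $\gamma\sim\frac12(1-2p)\theta^2$ and, for the plus sign, $\rho\sim2(a-1)$. Substitution in (2.13) gives $K\sim(2-2p)/(1-2p)$ for both signs. Q.E.D.

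The constant in (2.11) is the one that appears in (1.10), apart from the factor 2. Its growth in $d$ is also unavoidable in the exponential bounds themselves.

**THEOREM 2.3: *dependence on the dimension.*** *Fix a sign.*

(i) *Fix $p\in(0,\frac12)$. If (1.10) holds for all $F,n,\lambda$ and all $R$ of mass $p$, with a constant $C(d)$ in front of the exponential, then $\liminf_{d\to\infty}C(d)^{1/(2d)}\ge(2-2p)/(1-2p)$.*

(ii) *If (1.9) holds for all $F,R,n,\lambda$ with $C(d)$ in place of $2\cdot4^d$, then $\liminf_{d\to\infty}C(d)^{1/d}\ge4$.*

**PROOF.** In case (i) let $\sigma^2=p(1-p)$, and in case (ii) take $\sigma^2=p=k^{-2}$. Fix $L>0$, let $k>L$, and use the cross with $\Delta=L/\tau^2$, where $\tau=kp^{-1/2}$.

Let $U$ be the centered Gaussian process with the covariance of $U_n$. Put $U_j(v)=U\{\text{the outer part of arm }j\text{ of mass }v\}$ and

$$Z=\sup_vU\{S(v)\}=U\{R_0\}+\sum_j\sup_{v\le\Delta}(-U_j(v)).$$

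The central limit theorem, applied to finite sets of $v$, and the symmetry of $U$ give $P(Z>\lambda)\le C(d)e^{-\lambda^2/(2\sigma^2)}$. Since $\tau\sigma\le k$, integration yields

$$Ee^{\tau Z}\le\{1+(2\pi)^{1/2}kC(d)\}\,e^{\tau^2\sigma^2/2}.\tag{2.14}$$

On the other hand, tilting by $e^{\tau U\{R_0\}}$ adds the drift $\tau(1-p)v$ to $U_j(v)$. If $\xi$ is an independent standard normal variable, the processes $U_j(v)+v\xi$ are independent Brownian motions. Replacing each $U_j$ by $U_j(v)+v\xi$ changes $\tau$ times the sum of the suprema by at most $\tau k\Delta|\xi|\le L|\xi|$. By Brownian scaling,

$$Ee^{\tau Z}\ge\frac{e^{\tau^2p(1-p)/2}A_L(p)^k}{Ee^{L|\xi|}},\qquad A_L(p)=E\exp\sup_{v\le L}\{W(v)-(1-p)v\},\tag{2.15}$$

where $W$ is a standard Brownian motion.

The exponents in (2.14) and (2.15) agree in case (i) and differ by $\frac12$ in case (ii). Hence $\liminf C(d)^{1/k}$ is at least $A_L(p)$ in case (i) and at least $A_L(0)$ in case (ii). The supremum of $W(v)-(1-p)v$ over $[0,\infty)$ is exponential with rate $2(1-p)$. Therefore $A_L(p)\uparrow(2-2p)/(1-2p)$ as $L\to\infty$, also for $p=0$. Q.E.D.

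**REMARK 2.1: *the restriction on $p$.*** Theorem 2.1 fails at $p=\frac12$. Take the uniform law on $[0,1]$ and $R=(0,\frac12]$. Then $\liminf_nP^\pm(\lambda)\ge\frac12e^{-2\lambda^2}$, whereas the binomial tail tends to a normal tail of order $\lambda^{-1}e^{-2\lambda^2}$.

## 3. APPLICATIONS TO WEIGHTED PROCESSES AND STRONG CONVERGENCE

*A. Local bounds.* The first bound below controls the quantity in van Zwet's lemma. The second sharpens Theorem 2.2 of Ruymgaart & Wellner (1984). Here $F(t)$ and $U_n(t)$ refer to the quadrant $(-\infty,t]$.

**COROLLARY 3.1.** *With $L=(d+1)\log4$,*

$$E\sup_{S\subset R}|U_n\{S\}|\le(2pL)^{1/2}+\tfrac13Ln^{-1/2}.$$

*If $g$ is non-decreasing, $y\le z$, $F(z)>0$ and $g(F(y))>0$, then for all $\lambda>0$*

$$P\Big(\sup_{y\le t\le z}\frac{|U_n(t)|}{g(F(t))}\ge\lambda\Big)\le2^{d+2}\exp\Big(-\frac{\lambda^2g^2(F(y))}{2F(z)}\,\psi\Big(\frac{\lambda g(F(y))}{F(z)n^{1/2}}\Big)\Big).$$

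**PROOF.** By (1.11) with $u=0$ and Jensen's inequality, $E\sup|D\{S\}|\le\{L+np\varphi(\eta)\}/\eta$. Use $\varphi(\eta)\le\eta^2/(2-2\eta/3)$ and minimize over $\eta\in(0,3)$. For the second bound use $g(F(t))\ge g(F(y))$ and Remark 1.1 with $u=0$ and $R=(-\infty,z]$. Q.E.D.

*B. Upper classes.* For the global supremum the upper-class test involves a power of $\lambda_n$ that increases with $d$; see Adler & Brown (1986). On a rectangle of mass less than $\frac12$ the test depends neither on $d$ nor on the shape of $F$. The proof needs the exact order of the tail given by Theorem 2.1.

**THEOREM 3.1: *integral test.*** *Let $F$ and $R$ be fixed, with $0<p<\frac12$ and $\sigma^2=p(1-p)$. Let $\lambda_n\ge1$ be non-decreasing. Then*

$$P\big(\sup\nolimits_{S\subset R}|U_n\{S\}|\ge\sigma\lambda_n\ \text{infinitely often}\big)$$

*equals $0$ or $1$ according as $\sum_nn^{-1}\lambda_ne^{-\lambda_n^2/2}$ converges or diverges.*

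**PROOF.** By Feller (1943), sums of bounded centered i.i.d. variables with variance $\sigma^2$ exceed $\sigma\lambda_nn^{1/2}$ infinitely often almost surely when the series diverges. Applied to $D\{R\}$, this settles the divergent case.

Suppose the series converges. Replacing $\lambda_n$ by $\min\{\lambda_n,2(\log\log n)^{1/2}\}$ for large $n$ preserves convergence and enlarges the event. Monotonicity and convergence imply that $\lambda_ne^{-\lambda_n^2/2}\log n$ is bounded. So we may assume $\lambda_n^2\asymp\log\log n$.

Let $n_i=\lfloor\exp(i/\log i)\rfloor$ and $y_i=\lambda_{n_i}$. Then $1-n_i/n_{i+1}\asymp1/\log i\asymp y_i^{-2}$. Summing the series over the blocks $(n_{i-1},n_i]$ shows that

$$\sum_iy_i^{-1}e^{-y_i^2/2}<\infty.\tag{3.1}$$

Put $W_n=n^{1/2}\sup_{S\subset R}|U_n\{S\}|$. By (1.9) there is an $A$ with $P(W_n\le An^{1/2})\ge\frac12$ for all $n$. Since $W_n$ is a norm of a sum of i.i.d. terms, Ottaviani's first-passage argument gives

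$$P\Big(\max_{n_i\le n\le n_{i+1}}W_n\ge\sigma y_in_i^{1/2}\Big)\le2P\Big(W_{n_{i+1}}\ge\sigma y_in_i^{1/2}-A(n_{i+1}-n_i)^{1/2}\Big).$$

The level on the right equals $\sigma n_{i+1}^{1/2}\{y_i-O(1/y_i)\}$. By (2.8) for both signs and the Berry–Esseen theorem, the probability is $O(y_i^{-1}e^{-y_i^2/2})$. The conclusion follows from (3.1) and the Borel–Cantelli lemma. Q.E.D.
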